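# Optimal partitions of unity for GenEO and Neumann–Neumann, up to cross-point terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a GenEO coarse space depends strongly on the partition of unity in the local eigenproblems. This article asks which partition of unity is best. The matrix is any spd matrix given as a sum of local spsd matrices, subdomains may overlap, and the competitors need be neither diagonal nor symmetric. An explicit correction, which costs one sparse solve per interface component, is applied to any diagonal partition of unity. For two subdomains or for strips, the result minimizes the number of GenEO vectors in every subdomain at every threshold $\tau\ge1$. If the local matrices are non-singular, it also minimizes every eigenvalue of the Neumann–Neumann operator. For general decompositions these statements hold up to the number of *seam* unknowns, which for finite elements lie next to cross points or, in three dimensions, next to the wirebasket. For the GenEO counts this term cannot be removed in general. Under an explicit interface condition, it can be traded for a constant factor in the threshold, and the usual $k$-scaling is optimal in this weaker sense. Finally, a high-contrast plane elasticity problem is given for which every symmetric partition of unity needs of order $H/h$ coarse vectors, at thresholds where the optimal one needs at most six.

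## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, and suppose that $Ax=b$ is solved by conjugate gradients with a two-level domain decomposition preconditioner. With a GenEO coarse space [12, 13], the user chooses a threshold $\tau$ and obtains a condition number bound proportional to $\tau$. The price is the number of local eigenvalues that exceed the threshold, and the theory does not say how to keep this number small.

Spillane [11] gives an abstract theory of these coarse spaces. In it, one set of coarse vectors serves both Additive Schwarz and Neumann–Neumann (see also [1]). The partition of unity, or *scaling*, is a free ingredient and may consist of any spd matrices. The experiments in [11] show that this choice matters. On an elasticity problem, passing from multiplicity scaling to $k$-scaling reduces the coarse dimension from 241 to 68 at nearly the same condition number. They also leave open whether overlap is worthwhile, in part because the formula for the $k$-scaling is unavailable with overlap. This raises the question answered here: *is there a best scaling, and what is it?*

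Coefficient-dependent scalings have a long history. The $k$-scaling goes back to Rixen and Farhat [9]. Multiscale partitions of unity are used in [4, 5] to shrink spectral coarse spaces, and energy-minimizing ones are studied in [15]. Local eigenproblems that avoid a partition of unity appear in [16]. For a *fixed* scaling, it is well known that eigenvectors give the smallest space that controls the corresponding indicator [10].

The closest work concerns BDDC and FETI-DP. The deluxe scaling of Dohrmann and Widlund [2] is built from blocks of Schur complements, and [3] gives a cheaper version on thin layers. Its effect on adaptive coarse spaces is examined in [6]. Pechstein and Dohrmann [8] prove that it is optimal for a facewise indicator that enters the BDDC bound. In the absence of seams, the scaling below has the algebraic form of the deluxe scaling, with stiffness blocks in place of Schur complements. Its construction uses the projection idea of balancing [7]. To my knowledge, no scaling has been shown to minimize the GenEO eigenvalues, or the eigenvalues of the preconditioned operator itself, beyond the case of two substructures in which deluxe scaling is exact.

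**Contributions and outline.** There are three contributions, summarized in Table 1. The first is a corrected scaling together with its optimality, which is exact up to a seam term. The second is a condition under which the seam term can be dropped, which explains the success of the $k$-scaling. The third is a proof that symmetric scalings, and hence all the partitions of unity allowed in [11], can be far from optimal for elasticity. Section 2 contains the definitions and statements, Section 3 the proofs, and Section 4 the elasticity example.

**Notation.** As in [11], spd and spsd stand for symmetric positive definite and semi-definite. For such a matrix $M$, the quantity $\langle x,Mx\rangle^{1/2}$ is written $\|x\|_M$ or $|x|_M$, and $M^\dagger$ is the pseudo-inverse. Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are in decreasing order. The *index* of a quadratic form is the largest dimension of a subspace on which it is positive definite.

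**Table 1.** Results under Assumption 1, for every $\tau\ge1$. Here $D$ is an arbitrary scaling and $D^*$ is the correction of a diagonal scaling $\bar D$. The number of GenEO vectors in subdomain $s$ is $g_s$, and $G$ is the smallest possible coarse dimension for Neumann–Neumann. The numbers $\rho_s$ and $\rho$ count seam unknowns.

| Requirement | Result | Ref. |
|---|---|---|
| none | $g_s(D^*,\tau)\le g_s(D,\tau)+\rho_s$ and $G(D^*,\tau)\le G(D,\tau)+\rho$ | Th. 7 |
| none | $g_s(D^*,\tau)\le g_s(\bar D,\tau)$, and likewise for $G$ | Th. 7 |
| non-singular local matrices | $\lambda_{j+\rho}(H^*A)\le\lambda_j(H_DA)$ | Th. 7 |
| $\bar D$ is the $k$-scaling, and (4) holds | $g_s(D^*,(1+2\sqrt\gamma)^2\tau)\le g_s(D,\tau)$, and likewise for $G$ | Th. 9 |

## 2 Assumptions, corrected scaling and optimality results

### 2.1 Setting and coarse space dimensions

**Assumption 1 (Local setting).** The index sets $\mathcal I_1,\dots,\mathcal I_N$ cover $\{1,\dots,n\}$ and have Boolean restriction matrices $R_s\in\mathbb R^{n_s\times n}$. There are spsd matrices $K_s$ such that
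$$A=\sum_{s=1}^N R_s^\top K_sR_s .$$

For non-overlapping finite element subdomains, $K_s$ is the Neumann matrix. With overlap, each element matrix can be divided among the subdomains that contain it. Local vectors and matrices are indexed by the global numbers of their unknowns.

Set $A_s=R_sAR_s^\top$. Let $\mathcal W=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$, and regard its $s$-th factor $\mathcal W_s$ as a subspace. Let $R$ stack the matrices $R_s$ and let $K=\operatorname{diag}(K_s)$. Then $A=R^\top KR$ and $|Rx|_K=\|x\|_A$. The coloring constant $N^c$ is the number of classes in a partition of the subdomains such that $R_sAR_t^\top=0$ for distinct $s,t$ in one class.

**Definition 2 (Scalings).** A *scaling* is a family $D$ of real matrices $D_s\in\mathbb R^{n_s\times n_s}$ with $\sum_sR_s^\top D_sR_s=I$. Its averaging operator and its Neumann–Neumann preconditioner are
$$E_D\mathbf u=\sum_{s=1}^NR_s^\top D_su_s,\qquad H_D=E_DK^\dagger E_D^\top ,$$
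so that $E_DR=I$. The *$k$-scaling* is the diagonal scaling with $(D_s)_{ii}=(K_s)_{ii}/A_{ii}$.

A coarse space $V_0$ is *admissible* for $D$ if it contains $E_D\operatorname{Ker}K$. The $A$-orthogonal projection with kernel $V_0$ is denoted by $P_0$.

**Definition 3 (Counts).** For $\tau\ge1$, let
$$q_{D,\tau}(\mathbf u)=\|E_D\mathbf u\|_A^2-\tau|\mathbf u|_K^2 .$$
Its index on $\mathcal W_s$ is denoted by $g_s(D,\tau)$, and its index on $\mathcal W$ by $G(D,\tau)$.

Thus $g_s(D,\tau)$ is the number of eigenvalues larger than $\tau$, infinite ones included, of
$$D_s^\top A_sD_s\,u=\lambda K_s\,u. \tag{1}$$
Any kernel common to both sides is discarded. The *GenEO coarse space* is spanned by the corresponding vectors $R_s^\top D_su$. For spd $D_s$ the local contribution is the space $\mathcal Y_L(\tau^{-1},D_s^{-1}K_sD_s^{-1},A_s)$ of [11]. The next lemma is essentially known. It is proved below because $D_s$ may now be non-symmetric or singular.

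**Lemma 4 (Meaning of the counts).** *Let $D$ be a scaling and $\tau\ge1$.*

1. *With the GenEO coarse space, the non-zero eigenvalues of $H_DAP_0$ lie in $[1,N^c\tau]$. Those of $\big(\sum_sR_s^\top A_s^{-1}R_s\big)AP_0$ lie in $[1/\tau,N^c]$.*
2. *$G(D,\tau)$ is the smallest dimension of an admissible coarse space, local or not, for which the non-zero eigenvalues of $H_DAP_0$ lie in $[1,\tau]$.*
3. *$\sum_sg_s(D,\tau)\le N^c\,G(D,\tau)$.*

### 2.2 The corrected scaling

**Definition 5 (Private, core and seam unknowns).** Let $S(i)=\{s;\ i\in\mathcal I_s\}$. An unknown $i$ is *private* if $S(i)$ has one element, and *shared* otherwise. A shared unknown $i$ is a *core* unknown if
$$A_{ij}\neq0\ \Longrightarrow\ S(j)\subset S(i).$$
Fix a set $F$ of core unknowns, by default all of them. The remaining shared unknowns form the *seam* $\Sigma$. Let $\rho=\#\Sigma$ and $\rho_s=\#(\Sigma\cap\mathcal I_s)$.

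With the default $F$, there is no seam for two subdomains. There is none either for strips whose successive interfaces, or overlap regions, are not coupled by $A$. For $\mathbb P_1$ elements on a non-overlapping partition into squares, the seam consists of the four interface nodes next to each cross point. A subdomain then has at most eight seam nodes, whatever its size. With $\ell$ layers of overlap there are $O(\ell)$ seam nodes per cross point. In three dimensions the seam runs along the wirebasket.

**Definition 6 (Corrected scaling).** Let $R_F$ be the restriction to $F$, and set
$$Q=R_F^\top(R_FAR_F^\top)^{-1}R_F,\qquad P=QA,$$
with $Q=0$ if $F$ is empty. Given a diagonal scaling $\bar D$, define
$$D_s^*=\bar D_s+R_sQR_s^\top\,(K_s-A_s\bar D_s). \tag{2}$$

Here $P$ is the $A$-orthogonal projection onto the vectors supported in $F$. Lemma 13 shows that $D^*$ is a scaling and that $Q$ is block diagonal, with one block for each set of sharing subdomains. The operators of Definition 2 are written $\bar E,\bar H$ for $\bar D$ and $E^*,H^*$ for $D^*$.

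If there is no seam, then $D^*$ does not depend on $\bar D$. The matrix $D_s^*$ is then the identity on the private unknowns and equals
$$(A_{\Gamma_s\Gamma_s})^{-1}(K_s)_{\Gamma_s\Gamma_s}$$
on the shared unknowns $\Gamma_s$ of subdomain $s$. Replacing both factors by their diagonals gives the $k$-scaling.

### 2.3 Optimality results

**Theorem 7 (Optimality up to the seam).** *Let Assumption 1 hold, let $D$ be any scaling, and let $\tau\ge1$.*

1. *(Coarse space dimensions) For every $s$,*
$$g_s(D^*,\tau)\le g_s(D,\tau)+\rho_s,\qquad G(D^*,\tau)\le G(D,\tau)+\rho. \tag{3}$$
2. *(The correction never hurts) The terms $\rho_s$ and $\rho$ can be dropped if the seam rows of each $D_s$ agree with those of $\bar D_s$. This applies in particular to $D=\bar D$.*
3. *(Spectrum of Neumann–Neumann) If all $K_s$ are non-singular, then*
$$H^*=(I-P)\bar H(I-P)^\top+Q\qquad\text{and}\qquad\lambda_{j+\rho}(H^*A)\le\lambda_j(H_DA),\quad 1\le j\le n-\rho .$$
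*If moreover $\rho=0$, then $D^*$ is the only scaling that minimizes all the eigenvalues.*

Without a seam, nothing is lost in either the threshold or the dimension. A single scaling is then best for all subdomains and all thresholds at once.

**Corollary 8 (Comparison with all coarse spaces).** *Suppose that, for some scaling $D$ and some admissible coarse space $V_0$, the eigenvalues of $H_DAP_0$ are at most $\tau$, where $\tau\ge1$. Then the GenEO coarse space for $D^*$ at threshold $\tau$ has dimension at most $N^c(\dim V_0+\rho)$. It gives condition numbers at most $N^c\tau$ for both projected methods of Lemma 4.*

*Proof.* By Lemma 4 and (3),
$$\sum_sg_s(D^*,\tau)\le N^cG(D^*,\tau)\le N^c(G(D,\tau)+\rho)\le N^c(\dim V_0+\rho).$$
The condition number bounds are part 1 of Lemma 4. ∎

The next result trades the seam term for a factor in the threshold.

**Theorem 9 ($k$-scaling on the seam).** *Let Assumption 1 hold and let $\bar D$ be the $k$-scaling. Suppose that there are $\theta,\Theta>0$ such that*
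$$\|z\|_A^2\le\Theta\sum_{i\in\Sigma}A_{ii}z_i^2\qquad\text{and}\qquad\theta\sum_{i\in\Sigma\cap\mathcal I_s}(K_s)_{ii}w_i^2\le|w|_{K_s}^2 \tag{4}$$
*for all $z$ supported in $\Sigma$, all $s$, and all $w\in\mathbb R^{n_s}$ that vanish on the private unknowns. Set $\gamma=\Theta/\theta$ and $\tau'=(1+2\sqrt\gamma)^2\tau$. Then, for every scaling $D$, every $\tau\ge1$ and every $s$,*
$$g_s(D^*,\tau')\le g_s(D,\tau),\qquad G(D^*,\tau')\le G(D,\tau).$$
*In particular, if (4) holds with $F=\emptyset$, these bounds hold for the $k$-scaling itself.*

Without a further assumption, no construction can avoid the term $\rho_s$ by more than a constant factor.

**Proposition 10 (The seam term is needed).** *For every $r\ge1$ and $\tau\ge1$ there is a problem with three subdomains and $\rho_s\le2r$ with the following properties. For each $s$, some scaling has $g_s(D,\tau)=0$. Yet every scaling has $g_1(D,\tau)+g_2(D,\tau)\ge r$.*

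**Remark 11 (Overlap).** Enlarge the sets $\mathcal I_s$ and extend the matrices $K_s$ and a given scaling by zero. This changes none of the counts. By Theorem 7, the corrected scaling on the enlarged sets has counts no larger than those of $\bar D$. If the enlarged decomposition has no seam, its counts are no larger than those of *any* scaling on the original sets. In this sense overlap cannot increase the counts once the scaling is corrected, although it may increase $N^c$.

**Remark 12 (Other variants).** If $D_s^*$ is invertible, then $M_s=(D_s^*)^{-\top}K_s(D_s^*)^{-1}$ satisfies the general splitting assumption of [11] with constant 1. The additive and inexact variants of [11] are then available too.

With overlap, [11] uses unweighted Neumann matrices $K_s'\ge K_s$ on the right of (1). For those eigenproblems, the first bound in (3) holds with $\tau+1$ in place of $\tau$ on the left. This is justified at the end of Section 3.3.

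## 3 Proofs

Throughout this section, $U$ stands for either $\mathcal W$ or one of the spaces $\mathcal W_s$.

### 3.1 Proof of Lemma 4

Two spsd matrices can be diagonalized by a common congruence. Choose a basis of $U$ in which both $\|E_D\cdot\|_A^2$ and $|\cdot|_K^2$ are diagonal. Let $Z(U)$ be spanned by the basis vectors on which $q_{D,\tau}>0$, so that its dimension is the index on $U$. Every $\mathbf u\in U$ can be written as
$$\mathbf u=\mathbf z+\mathbf w,\qquad \mathbf z\in Z(U),\qquad\|E_D\mathbf w\|_A^2\le\tau|\mathbf u|_K^2. \tag{5}$$
Hence $E_DZ(\mathcal W)$ and the GenEO space $\sum_sE_DZ(\mathcal W_s)$ are both admissible.

Let $V_0$ be admissible. The non-zero eigenvalues of $H_DAP_0$ are those of $P_0H_DP_0^\top A$, and so those of $K^\dagger(P_0E_D)^\top A(P_0E_D)$. Since $P_0E_D$ vanishes on $\operatorname{Ker}K$, the largest one is the least $\Lambda$ such that
$$\|P_0E_D\mathbf u\|_A^2\le\Lambda|\mathbf u|_K^2\quad\text{for all }\mathbf u\in\mathcal W. \tag{6}$$
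For $x\in\operatorname{range}(P_0)$, the vector $E_D^\top Ax$ is orthogonal to $\operatorname{Ker}K$. Therefore
$$\|x\|_A^2=\langle E_D^\top Ax,Rx\rangle\le\langle Ax,H_DAx\rangle^{1/2}\|x\|_A ,$$
and the non-zero eigenvalues are at least 1.

*Part 1.* Apply (5) to each component of $\mathbf u$ to obtain vectors $w_s$. Coloring gives
$$\|P_0E_D\mathbf u\|_A^2\le\Big\|\sum_sR_s^\top D_sw_s\Big\|_A^2\le N^c\tau|\mathbf u|_K^2 .$$
For Additive Schwarz, take $\mathbf u=Rx$ with $x\in\operatorname{range}(P_0)$. Then $x=\sum_sP_0R_s^\top D_sw_s$ and $\sum_s\|D_sw_s\|_{A_s}^2\le\tau\|x\|_A^2$. By the stable splitting lemma [11, 14], such a splitting implies the lower bound $1/\tau$. The upper bound $N^c$ is the usual coloring estimate.

*Part 2.* By (5), the space $V_0=E_DZ(\mathcal W)$ satisfies (6) with $\Lambda=\tau$. Conversely, if (6) holds with $\Lambda=\tau$, then $q_{D,\tau}(\mathbf u)\le0$ whenever $E_D\mathbf u$ is $A$-orthogonal to $V_0$. These vectors form a subspace of codimension at most $\dim V_0$.

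*Part 3.* On the sum of the spaces $\mathcal W_s$ of one color, $q_{D,\tau}$ is the direct sum of its restrictions. So each color contributes at most $G(D,\tau)$. ∎

### 3.2 Structure of the corrected scaling

**Lemma 13 (Locality).** *The family $D^*$ is a scaling, and*
$$E^*=(I-P)\bar E+QR^\top K. \tag{7}$$
*The two terms have $A$-orthogonal ranges, and $\|QR^\top K\mathbf u\|_A\le|\mathbf u|_K$.*

*Proof.* Split $F$ into the sets $F_S=\{i\in F;\ S(i)=S\}$. If $i\in F_S$, $j\in F_{S'}$ and $A_{ij}\ne0$, then $S'\subset S\subset S'$. Hence $Q=\sum_SQ_S$, where $Q_S$ is defined from $F_S$ as $Q$ is from $F$.

If $s\in S$, then $F_S\subset\mathcal I_s$. If $s\notin S$, then $F_S$ is disjoint from $\mathcal I_s$ and is not coupled to it by $A$, so that $Q_SR_s^\top=0$ and $Q_SAR_s^\top=0$. It follows that
$$QR_s^\top=R_s^\top(R_sQR_s^\top),\qquad QAR_s^\top=R_s^\top(R_sQR_s^\top)A_s .$$
Multiplying (2) by $R_s^\top$ now gives (7). Consequently $E^*R=(I-P)+QA=I$.

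The second term of (7) takes its values in $\operatorname{range}(P)$, which gives the orthogonality. Finally, let $z=QR^\top K\mathbf u$. Since $QAQ=Q$,
$$\|z\|_A^2=\langle Rz,K\mathbf u\rangle\le\|z\|_A|\mathbf u|_K .\qquad∎$$

The bound on the second term of (7) would, by itself, cost one unit in the threshold. The next lemma shows that it costs nothing, because the two terms also decouple with respect to $K$.

**Lemma 14 (Decoupling).** *For $\tau\ge1$, the form $q_{D^*,\tau}$ has the same index on $U$ as*
$$\hat q_\tau(\mathbf u)=\|(I-P)\bar E\mathbf u\|_A^2-\tau|\mathbf u|_K^2 .$$

*Proof.* Lemma 13 gives $q_{D^*,\tau}\ge\hat q_\tau$, which proves one inequality.

For the other, let $F_s=F\cap\mathcal I_s$. Given $\mathbf u\in U$, let $u_s''$ be supported in $F_s$, where it equals $\big((K_s)_{F_sF_s}\big)^\dagger(K_su_s)_{F_s}$. Put $\mathbf u'=\mathbf u-\mathbf u''$. The map $\mathbf u\mapsto\mathbf u'$ is linear from $U$ to $U$.

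Because $K_s$ is spsd, $(K_su_s)_{F_s}$ lies in the range of $(K_s)_{F_sF_s}$. Thus $K_su_s'$ vanishes on $F_s$, which implies
$$|\mathbf u|_K^2=|\mathbf u'|_K^2+|\mathbf u''|_K^2,\qquad QR^\top K\mathbf u'=0 .$$
Because $\bar D$ is diagonal, $\bar E\mathbf u''$ is supported in $F$, and so $(I-P)\bar E\mathbf u''=0$. Lemma 13 now yields
$$q_{D^*,\tau}(\mathbf u)=\hat q_\tau(\mathbf u')+\|QR^\top K\mathbf u''\|_A^2-\tau|\mathbf u''|_K^2\le\hat q_\tau(\mathbf u').$$
Suppose $q_{D^*,\tau}$ is positive definite on a subspace. Then $\mathbf u\mapsto\mathbf u'$ is injective on that subspace, and $\hat q_\tau$ is positive definite on its image. ∎

### 3.3 Proof of Theorem 7

Let $i$ be private to subdomain $s$. Only one term of $\sum_tR_t^\top D_tR_t=I$ contributes to row $i$, so row $i$ of $D_s$ is a row of the identity. Hence, for every scaling,
$$(E_D\mathbf u)_i=u_{s,i}\quad\text{if $i$ is private to $s$}. \tag{8}$$

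*Parts 1 and 2.* Let $Y\subset U$ be a subspace of maximal dimension on which $\hat q_\tau$ is positive definite. Let $Y_0$ consist of those $\mathbf u\in Y$ for which $(E_D-\bar E)\mathbf u$ vanishes on $\Sigma$. Its codimension in $Y$ is at most $\rho$, and at most $\rho_s$ if $U=\mathcal W_s$. Under the hypothesis of part 2, $Y_0=Y$.

For $\mathbf u\in Y_0$, the vector $(E_D-\bar E)\mathbf u$ is supported in $F$, by (8). Therefore
$$\|(I-P)\bar E\mathbf u\|_A=\|(I-P)E_D\mathbf u\|_A\le\|E_D\mathbf u\|_A .$$
So $q_{D,\tau}\ge\hat q_\tau$ on $Y_0$, and Lemma 14 gives both parts.

*Part 3.* Insert (7) into $H^*=E^*K^{-1}E^{*\top}$. The cross term is $(I-P)\bar ERQ=(I-P)Q=0$, and the last term is $QAQ=Q$. This proves the formula for $H^*$.

For non-singular $K$, the count $G(D,\tau)$ is the number of eigenvalues of $H_DA$ above $\tau$. All these eigenvalues are at least 1, by Section 3.1 with $V_0=\{0\}$. Take $\tau=\lambda_j(H_DA)$ in (3). Then $G(D^*,\tau)\le j-1+\rho$, which is the eigenvalue inequality.

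If $\rho=0$, let $\Delta=E_D-E^*$. Then $\Delta R=0$, and $P\Delta=\Delta$ by (8). From (7), $E^{*\top}A\Delta=KR\Delta$, so
$$\operatorname{tr}(K^{-1}E^{*\top}A\Delta)=\operatorname{tr}(\Delta R)=0.$$
Consequently
$$\operatorname{tr}(H_DA)=\operatorname{tr}(H^*A)+\operatorname{tr}(K^{-1}\Delta^\top A\Delta).$$
The last term is positive unless $\Delta=0$, which proves uniqueness. ∎

For Remark 12, let $K'\ge K$. Lemma 13 gives
$$\|E^*\mathbf u\|_A^2-(\tau+1)|\mathbf u|_{K'}^2\le\|(I-P)\bar E\mathbf u\|_A^2-\tau|\mathbf u|_{K'}^2 .$$
This inequality replaces Lemma 14 in the proof of part 1.

### 3.4 Proof of Theorem 9

Let $\mathbf u\in U$, $x=E_D\mathbf u$ and $\mathbf w=\mathbf u-Rx$. By (8), $\mathbf w$ vanishes on the private unknowns. Moreover $\bar E\mathbf u=x+\bar E\mathbf w$. Let $z$ agree with $\bar E\mathbf w$ on $\Sigma$ and vanish elsewhere. Then $\bar E\mathbf w-z$ is supported in $F$, so
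$$(I-P)\bar E\mathbf u=(I-P)(x+z).$$

For $i\in\Sigma$, the value $z_i$ is a convex combination of the $w_{s,i}$ with weights $(K_s)_{ii}/A_{ii}$. Hence $A_{ii}z_i^2\le\sum_s(K_s)_{ii}w_{s,i}^2$. By (4),
$$\|z\|_A\le\sqrt\gamma\,|\mathbf w|_K\le\sqrt\gamma\,\big(|\mathbf u|_K+\|x\|_A\big).$$
If $q_{D,\tau}(\mathbf u)\le0$, then $\|x\|_A\le\sqrt\tau|\mathbf u|_K$, and
$$\|(I-P)\bar E\mathbf u\|_A\le\big(\sqrt\tau+\sqrt\gamma(1+\sqrt\tau)\big)|\mathbf u|_K\le\sqrt{\tau'}\,|\mathbf u|_K .$$
Thus $\hat q_{\tau'}(\mathbf u)>0$ implies $q_{D,\tau}(\mathbf u)>0$, and Lemma 14 concludes the proof. ∎

### 3.5 Proof of Proposition 10

Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^r$. Subdomain 1 contains all unknowns, subdomain 2 contains $x'$, and subdomain 3 contains $x''$. Let $|x|_{K_1}^2=\|x'-x''\|^2$ and $K_2=K_3=\tau^{-1}I$. Every scaling has the form
$$D_1=\operatorname{diag}(X',X''),\qquad D_2=I-X',\qquad D_3=I-X''.$$
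The choice $X'=X''=0$ gives $g_1=0$, and the choice $X'=X''=I$ gives $g_2=g_3=0$.

Now take any scaling. The vectors $(v,v)$ lie in $\operatorname{Ker}K_1$, so $q_{D,\tau}$ is positive on those with $X'v\ne0$. Hence $g_1\ge\operatorname{rank}X'$. For $v\in\operatorname{Ker}X'$, viewed in $\mathcal W_2$,
$$q_{D,\tau}(v)=(1+\tau^{-1})\|v\|^2-\|v\|^2=\tau^{-1}\|v\|^2 .$$
Hence $g_2\ge r-\operatorname{rank}X'$. ∎

## 4 Example: 2d linear elasticity

This section concerns $\mathbb P_1$ elements on non-overlapping subdomains. Young's modulus is constant on each element, and Poisson's ratio is fixed in $(0,1/2)$.

### 4.1 When the $k$-scaling suffices

**Remark 15 (Condition (4) for finite elements).** The first inequality in (4) holds with $\Theta$ equal to the number of unknowns per element. The second can be checked elementwise on a shape-regular mesh.

For scalar diffusion, it is enough that every element with a vertex in $\Sigma$ also have a private vertex. Indeed, the element energy of a function that vanishes at one vertex controls its values at the others. The constant $\theta$ is then independent of the mesh size and of the coefficient.

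For plane elasticity, two private vertices are needed to exclude a rigid motion. It is also enough that the element be linked to one with two private vertices by a chain of boundedly many edge-adjacent elements of its subdomain. The moduli along the chain must be at least a fixed fraction of that of the first element.

With $F=\emptyset$, Theorem 9 then shows that no scaling beats the $k$-scaling by more than a constant factor in the threshold. With the default $F$, the condition is needed only near the seam, and the modulus is arbitrary elsewhere.

A stiff triangle with an edge on the interface has only one private vertex and can rotate about it. The following example shows that this is a real obstruction.

### 4.2 Geometry and coefficients

Let $m\ge1$, $L=3m$ and $\Omega=[-L,L]\times[0,L]$, clamped on the left side. Divide $\Omega$ into unit squares. Cut them along the direction $(1,1)$ in the left half and along $(1,-1)$ in the right half. The two halves are subdomains 1 and 2, and their interface is $\Gamma$. So $H/h=L$ and there is no seam. For $0\le j<m$, define the nodes
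$$a_j=(0,3j),\quad b_j=(0,3j+1),\quad a_j'=(0,3j+2),\quad p_j=(-1,3j),\quad p_j'=(1,3j+1).$$
The mesh triangles $T_j=p_ja_jb_j$ and $T_j'=p_j'a_j'b_j$ meet only at $b_j$. Young's modulus equals $\eta\ge1$ on these $2m$ triangles and 1 elsewhere.

### 4.3 Symmetric scalings are not enough

**Theorem 16.** *There are constants $c,C>0$, depending only on Poisson's ratio, such that the following holds for this problem and every $\tau\ge1$.*

1. *$g_1(D^*,\tau)+g_2(D^*,\tau)\le C(1+m/\tau)$, and this sum is at most 6 if $\tau\ge Cm$.*
2. *If $\tau\le c\eta$, every scaling made of symmetric matrices satisfies $g_1(D,\tau)+g_2(D,\tau)\ge m$ and $G(D,\tau)\ge m/2$.*

*Proof.* The argument for (8) applies to columns as well as rows. So every scaling is the identity on the private unknowns, and acts on $\Gamma$ by a matrix $X$ in subdomain 1 and by $I-X$ in subdomain 2.

Consider displacements $v\in\mathbb R^6$ of the nodes $a_j,b_j,a_j'$. Let $Y$ consist of those that agree at $a_j,b_j$ with an infinitesimal rotation about $p_j$. Let $Y'$ consist of those that agree at $a_j',b_j$ with an infinitesimal rotation about $p_j'$. Both spaces have dimension 3.

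If $v\in Y\cap Y'$, then $v(b_j)$ is orthogonal to both $(1,1)$ and $(1,0)$. Both rotations then vanish, and $v=0$. Hence
$$\mathbb R^6=Y\oplus Y'. \tag{9}$$
For a displacement supported in $\Gamma$, the energy on $T_j\cup T_j'$ vanishes only if its values lie in $Y\cap Y'$. Every such displacement $z$ therefore satisfies
$$\|z\|_A^2\ge c\,\eta\sum_j\big(\|z(a_j)\|^2+\|z(b_j)\|^2+\|z(a_j')\|^2\big). \tag{10}$$

*Part 1.* By Theorem 7 it suffices to exhibit one good scaling. On each triple $a_j,b_j,a_j'$, let $X$ be the projection onto $Y'$ along $Y$, which exists by (9). At the remaining interface node, let $X$ be the identity.

For $u\in\mathcal W_1$, the displacement $R_1^\top D_1u$ is rigid on $T_j'$, and it differs from $u$ by a rigid motion on $T_j$. The same holds in subdomain 2 with the triangles exchanged. All other triangles have modulus 1. Thus
$$\|R_s^\top D_su\|_A^2\le2|u|_{K_s}^2+C\|u_\Gamma\|^2,$$
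where $u_\Gamma$ is the vector of nodal values on $\Gamma$.

Let $1\le r\le L$ be an integer. Cover $\Gamma$ by the sides of $\lceil L/r\rceil$ mesh-aligned squares of side $r$ in subdomain $s$, overlapping at most twice. Require $u$ to be $L^2$-orthogonal to the rigid motions on each square. The scaled Korn and trace inequalities then give $\|u_\Gamma\|^2\le Cr|u|_{K_s}^2$. Hence
$$g_s(D,2+Cr)\le3\lceil L/r\rceil .$$
Also $g_s(D,1)\le2(L+1)$, because $q_{D,1}(u)=0$ when $u_\Gamma=0$. The counts are non-increasing in $\tau$. Choosing the largest $r\le L$ with $2+Cr\le\tau$, or using the last bound if there is none, proves part 1.

*Part 2.* For $\omega\in\mathbb R^m$, let $v(\omega)$ equal the infinitesimal rotation of angle $\omega_j$ about $p_j'$ at the nodes $b_j,a_j'$, and let it vanish at all other nodes. Let $w(\omega)$ retain only its values at the nodes $a_j'$. View $w$ in $\mathcal W_1$ and $v$ in $\mathcal W_2$. Neither strains a stiff triangle of its own subdomain, so
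$$|w|_{K_1}^2+|v|_{K_2}^2\le C\|\omega\|^2 .$$

Suppose $g_1+g_2<m$. The form $q_{D,\tau}$ is non-positive on a subspace of codimension $g_s$ in $\mathcal W_s$. So there is $\omega\ne0$ with $q_{D,\tau}(w)\le0$ and $q_{D,\tau}(v)\le0$. The global vectors $E_Dw=Xw$ and $E_Dv=(I-X)v$ are supported in $\Gamma$. By (10), their restrictions to the nodes $a_j,b_j,a_j'$ have Euclidean norm at most $C\sqrt{\tau/\eta}\,\|\omega\|$. Since $\|a_j'-p_j'\|^2=2$ and $X$ is symmetric,
$$2\|\omega\|^2=\langle w,v\rangle=\langle Xw,v\rangle+\langle w,(I-X)v\rangle\le C\sqrt{\tau/\eta}\,\|\omega\|^2 .$$
This is impossible if $\tau\le c\eta$ with $c$ small enough. Finally, $G\ge\max(g_1,g_2)$. ∎

For $Cm\le\tau\le c\eta$, the corrected scaling therefore needs at most six GenEO vectors, while every symmetric scaling needs at least $H/(3h)$. By Lemma 4, Neumann–Neumann with a symmetric scaling needs at least $H/(6h)$ coarse vectors to reach the bound $\tau$, even if they are chosen globally.

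## 5 Conclusion

Away from the seams, the choice of partition of unity in GenEO has an exact answer, given by (2). For thresholds $\tau\ge1$, the corrected scaling is never worse than the diagonal scaling it starts from. It is optimal when there is no seam, and it is within the number of seam unknowns of optimal otherwise. The $k$-scaling is a lumped version of it and is optimal up to a factor in the threshold under condition (4). For high-contrast elasticity, the symmetry of the partition of unity may have to be abandoned.

The results concern dimensions and eigenvalues, and no numerical experiments are reported. The bound (3) is informative when the seam is small, as it is for the sparse formulation of [11]. In Schur complement formulations with many subdomains, most interface unknowns belong to the seam, and the best scaling there is not determined by this article.
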